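# The Limits of Information Orders in Multi-Product Inventory Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information order records which policies can be evaluated from the data of which others. By pooling data from $d$ base-stock policies, Zhang, Agrawal, Lobel, Sinclair and Yu (2025) learn a $d$-product lost-sales system with regret $\tilde O(\mathrm{poly}(d)\sqrt T)$. Their approach accommodates either dependent demands or costs that are not additive across products. We show that no algorithm retains this guarantee when both are present, and we identify the exact exponential price. For every $\eta>0$ and every fixed lead time, regret of order $(3-\eta)^d\sqrt T$ is unavoidable, even with stock levels bounded by a constant. A matching upper bound shows that the base $3$ is optimal. For perishable goods, we determine the base for every penalty on the number of sold-out products. It is $1$ if the penalty is charged when some product sells out, $2$ if it is charged when all do, and $3$ if it is charged when more than two thirds do. The best information orders for these three problems have essentially the same width.

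## 1. Introduction

Data collected under one operating policy often show how other policies would have fared. Zhang et al. (2025) describe this by an *information order* on a $d$-dimensional policy class. They prove regret $\tilde O(H\sqrt{wdT/\alpha})$, where $w$ is the width of the order, $H$ bounds the bias span, and $\alpha$ is the reusable fraction of the data. They leave as a future direction the case in which each policy supplies only part of the information needed to evaluate another.

**Motivation from Multi-Product Inventory Control.** Their Appendix C.5 treats one such problem. A retailer stocks $d$ products and observes only sales. Comparing base-stock levels coordinatewise gives an order of large width and regret $T^{d/(d+1)}$. The authors do much better by pooling. For each product they run the surviving policy that stocks the most of it, and they then recombine the $d$ product-level trajectories. The resulting order has width at most $d$.

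Pooling works for either of two reasons. If demands are independent across products, the recombined trajectory has the correct law, whatever the cost. If the cost is additive, only the marginals matter, whatever the dependence. Neither reason applies to a retailer with correlated demands and a contract that limits the number of empty shelves. This leads to three questions.

- *Can the polynomial dependence on $d$ be kept for dependent demands and general costs?*
- *Is $\sqrt T$ regret attainable when no order of small width exists?*
- *If width does not measure the difficulty, what does?*

### 1.1 Contributions

**An Exponential Lower Bound.** We define an inclusion–exclusion norm $\|c\|$ of the cost function, which is at most $3^d/2$ for costs in $[0,1]$. For every penalty on the number of sold-out products and every fixed lead time, we show that regret of order $(1+\eta)^{-d}\|c\|\sqrt T$ is unavoidable (Theorem 3). The bound applies to all ordering rules. For simple penalties it is of order $(3-\eta)^d\sqrt T$.

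**Matching Upper Bounds without an Information Order.** For perishable goods and any cost, regret $8d\|c\|\sqrt{T\log|\Theta|}$ is attainable over any policy class $\Theta$ (Theorem 1). With carry-over and lead times, the leading term is $3^d\sqrt T$ up to polynomial and logarithmic factors (Theorem 2).

**Application to Service-Level Penalties.** Suppose a penalty is charged when more than $r$ products sell out. For every $r$, the least width of an information order is $U^{d-1}$ up to a factor $d(1+1/U)^{d-1}$, where $U$ is the largest stock level (Proposition 1). The minimax regret is instead governed by $2^r\binom dr$ (Section 4).

### 1.2 Literature Review

**Information Orders and Rich Feedback.** The closest work is Zhang et al. (2025), which builds on bandits with side observations (Mannor and Shamir 2011). Its lower bound uses $w$ groups of policies that reveal nothing about one another. We study an inventory problem in which the information of different policies overlaps.

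**Learning from Censored Demand.** For one product, $\tilde O(\sqrt T)$ regret is known with lead times (Agrawal and Jia 2022) and with adversarial demand (Lugosi et al. 2017). The results of Shi et al. (2016) and Lugosi et al. (2017) for several products or stores use additivity of the demand-dependent costs. Agarwal et al. (2023) treat general monotone objectives with independent coordinates. Castiglioni et al. (2026) learn an arbitrary joint distribution function from one-bit feedback, and obtain regret $T^{3/4}(\log T)^{O(d)}$ for related pricing problems. Like their method, our Lemma 1 proceeds one coordinate at a time. We know of no earlier result that determines the dependence on $d$ under censoring when both the demands and the cost are coupled.

**Techniques.** Our upper bounds use the information-theoretic analysis of Thompson sampling (Russo and Van Roy 2016) and minimax duality (Bubeck et al. 2015, Lattimore and Szepesvári 2019). We measure information in Hellinger distance, as do Foster et al. (2021), and store samples in queues, as do Joulani et al. (2013). Our lower bound adapts replicated secret sharing (Ito et al. 1987) to ordered shares. Signed measures with vanishing low-order moments are familiar from approximate inclusion–exclusion (Linial and Nisan 1990) and bounded indistinguishability (Bogdanov et al. 2016).

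**Paper Organization.** Section 2 gives the model, Section 3 states the results, and Section 4 evaluates them on examples. Section 5 concludes. Complete proofs of the theorems are in the appendices.

## 2. Preliminary

**Technical Notation.** Let $\mathcal X=\{0,\dots,U\}^d$ with $U\ge1$. For vectors, $\wedge$ is the coordinatewise minimum, and $\le$ and $<$ must hold in every coordinate. We write $x_S$ for the restriction of $x$ to $S\subseteq[d]$, and $x^A$ for the vector that agrees with $x$ on $A$ and equals $U$ elsewhere. The unit mass at $x$ is $e_x$, and $Pf$ is the mean of $f$ under $P$.

The Hellinger distance is given by $h(P,Q)^2=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. It satisfies $d_{\rm TV}\le h\le\sqrt{\rm KL}$. For laws on $\mathcal X$, let $h_y(P,Q)$ be the Hellinger distance between the laws of $y\wedge D$ for $D\sim P$ and $D\sim Q$.

**Inventory Model and Policies.** Demand vectors $D_t\in\mathcal X$ are i.i.d. over time with an unknown law $P$. Their coordinates may be arbitrarily dependent. In period $t$, the retailer holds stock $Y_t\in\mathcal X$, observes sales $N_t=Y_t\wedge D_t$, and pays $c(Y_t,N_t)$ for a known function $c$. We consider two versions.

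In the *perishable model*, $Y_t$ is chosen freely, and policy $\theta\in\mathcal X$ sets $Y_t=\theta$.

In the *lead-time model*, the system starts empty, leftover stock carries over, and orders arrive after $L\ge0$ periods. Stock on hand plus stock on order is at most $U$ for each product. The base-stock policy $\theta\in\mathcal X$ raises this sum to $\theta$, so that
$$Y_t=\theta-N_{t-1}-\dots-N_{t-L}\qquad(t>L).\tag{1}$$

**Online Learning Structure.** Let $g_\theta$ be the long-run average cost of policy $\theta$. For a policy class $\Theta$, equal to $\mathcal X$ unless stated otherwise,
$$\mathsf{Regret}(T)=\mathbb E\sum_{t\le T}c(Y_t,N_t)-T\min_{\theta\in\Theta}g_\theta .$$

### 2.1 The Interaction Norm

Call $f:\mathcal X\to\mathbb R$ *observable at $y$* if $f(x)$ depends only on $y\wedge x$. For $S\subseteq[d]$, put
$$f_S(x)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}f(x^A).$$
Möbius inversion gives $f=\sum_Sf_S$. The term $f_\emptyset$ is constant, and $f_S$ depends only on $x_S$. Moreover, $f_S(x)=0$ unless $x_S<y_S$: if $x_i\ge y_i$ for some $i\in S$, the terms for $A$ and $A\cup\{i\}$ cancel.

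**Definition 1.** The *interaction norm* of a finite family $\mathcal F$ of functions is
$$\|\mathcal F\|=\sum_{S\ne\emptyset}\ \max_{f\in\mathcal F,\,x\in\mathcal X}|f_S(x)|.$$
We write $\|c\|$ for the norm of the family $x\mapsto c(y,y\wedge x)$, $y\in\mathcal X$.

For functions with values in $[0,1]$, we have $|f_S|\le2^{|S|-1}$, and hence
$$\|\mathcal F\|\le 3^d/2.\tag{2}$$

**Definition 2.** An *availability cost* has the form
$$c(y,N)=c_0(y)+\varphi\big(|\{i:N_i<y_i\}|\big).$$
Here $c_0:\mathcal X\to[0,2]$ is a stocking cost, and $\varphi:\{0,\dots,d\}\to[0,1]$ is a penalty that depends on how many products remain in stock.

Let $a_s=\sum_{j\le s}(-1)^{s-j}\binom sj\varphi(j)$. Then $\varphi(|R|)=\sum_{S\subseteq R}a_{|S|}$, and $\|c\|$ equals
$$\|\varphi\|:=\sum_{s=1}^d\binom ds|a_s|.$$

### 2.2 Width of the Information Order

In Zhang et al. (2025), $\theta'\preceq\theta$ means that a trajectory of $\theta$ can be mapped to an estimate distributed nearly as the empirical average cost of $\theta'$. In the pooled version, the map may use trajectories of several policies. The learner must know the maps, so they cannot depend on $P$. The width is the least $w$ such that every set of policies can be evaluated from at most $w$ of its members.

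**Proposition 1.** *In the perishable model, consider an availability cost with $a_d\ne0$. The coordinatewise order has width at most $(U+1)^{d-1}$. Every information order valid for all demand laws, pooled or not, has width at least $U^{d-1}/d$.*

*Proof.* The first claim holds because $\mathcal X$ is a union of $(U+1)^{d-1}$ chains.

For the second, choose a set $\Theta'\subseteq\{1,\dots,U\}^d$ of at least $U^{d-1}/d$ vectors with a common coordinate sum. Fix $\theta\in\Theta'$, and add $\epsilon\bigotimes_i(e_{\theta_i-1}-e_U)$ to the uniform law, with $\epsilon>0$ small. This changes $g_\theta$ by $\epsilon a_d$. Every other $\theta'\in\Theta'$ has a coordinate with $\theta_i'\le\theta_i-1$, so its sales law is unchanged. Thus the other members of $\Theta'$ cannot yield a consistent estimate of $g_\theta$. ∎

### 2.3 Discussion of Modeling Assumptions

**Integer Quantities.** Theorem 1 depends on $U$ only through $\log|\Theta|$. Consider an availability cost with continuous demand and stock levels, where $g_\theta$ is Lipschitz as Zhang et al. assume. Rounding demand down to a grid of mesh $T^{-1/2}$ preserves the cost of every grid policy. Theorem 1 therefore gives regret $\tilde O(\sqrt T)$ for fixed $d$, in place of $T^{d/(d+1)}$.

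**The Stocking Cost.** Our lower bound holds for every penalty $\varphi$, but in the worst case over $c_0$. The hard stocking cost depends on $T$ and is known to the learner. It serves to make many policies nearly optimal.

## 3. Main Results

### 3.1 Algorithm Design

Given a prior, Thompson sampling draws the next policy from the posterior law of the optimal policy. We bound its expected regret under every finitely supported prior.

Such a bound also holds in the worst case for some algorithm. Indeed, for fixed $T$ the learner has finitely many deterministic strategies. By von Neumann's minimax theorem, every finite set of environments admits a mixed strategy that meets the bound on that set. By compactness, one mixed strategy meets it for all environments. We do not claim computational efficiency.

The analysis rests on the following inequality. Its left side evaluates each hypothesis $z$ at its own stock vector. Its right side measures the information obtained at an independently drawn stock vector.

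**Lemma 1.** *Let $z$ range over a finite set with weights $\nu(z)\ge0$ of total mass at most one. For each $z$, let $P_z$ be a demand law and let $f_z$ be observable at $y(z)\in\mathcal X$. For every demand law $\bar P$,*
$$\sum_z\nu(z)\,|P_zf_z-\bar Pf_z|\le8d\,\|\{f_z\}\|\,\xi,\qquad \xi^2=\sum_{z,z'}\nu(z)\nu(z')\,h_{y(z')}(P_z,\bar P)^2 .$$

### 3.2 Regret Upper Bounds

**Theorem 1 (Perishable Goods).** *In the perishable model, for every cost $c$ and every $\Theta\subseteq\mathcal X$, some algorithm that plays only policies in $\Theta$ satisfies*
$$\mathsf{Regret}(T)\le8d\,\|c\|\sqrt{T\log|\Theta|}$$
*for all $P$. The same bound holds for every fixed demand sequence, against the best policy in hindsight.*

**Theorem 2 (Lead Times).** *In the lead-time model, let $c$ take values in $[0,1]$. Suppose that $P(D=0)\ge\gamma$ for a known $\gamma>0$, and that ordering nothing empties the system from any state within $D_\Theta$ periods in expectation. Put $\tau=(L+1)\lceil\gamma^{-(L+1)}\rceil$. For $T\ge2$, some algorithm that plays only base-stock policies satisfies*
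$$\mathsf{Regret}(T)=O\Big(3^d\,d^{3/2}\tau^2\log^2(T)\sqrt{T\log(U+1)}+(U+1)^d(\tau+D_\Theta)\log T\Big),$$
*where $O(\cdot)$ hides an absolute constant.*

The proofs of Lemma 1 and both theorems are in Appendix A.

### 3.3 Regret Lower Bound

We now state our main result. Its proof is in Appendix B.

**Theorem 3 (Regret Lower Bound).** *For every $\eta>0$ there is a constant $B$ with the following property. Let $d\ge1$, $L\ge0$, $U\ge B$ and $T\ge(L+1)B^d$, and let $\varphi$ be any penalty. There are a stocking cost $c_0$ and a finite family of demand laws such that every ordering rule, under some law in the family, has*
$$\mathsf{Regret}(T)\ge\frac{\|\varphi\|}{B(1+\eta)^d}\sqrt{\frac{T}{L+1}}.$$
*This holds in the lead-time model and, with $L=0$, in the perishable model.*

*Proof Sketch.* We build many stock vectors, each with a perturbation of the demand law that the others cannot see. Such a perturbation must vanish on many marginals. A small change on a rare demand vector then forces much larger compensating changes on partly sold-out outcomes, and these move the penalty by about $\|\varphi\|$ times the original change.

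Ordinarily the large changes would be easy to detect. We use secret sharing to place them on outcomes that are common to many stock vectors. These outcomes are frequent, so their sampling noise conceals the changes. Ordering the shares lexicographically keeps the perturbations hidden from the other stock vectors under censoring.

**Corollary 1.** *In the perishable model, let $\mathcal R_\varphi(T)$ be the minimax regret for the penalty $\varphi$, in the worst case over $c_0$. For $U\ge B$ and $T\ge B^d$,*
$$\frac{1}{B(1+\eta)^d}\,\|\varphi\|\sqrt T\ \le\ \mathcal R_\varphi(T)\ \le\ 8d^{3/2}\sqrt{\log(U+1)}\ \|\varphi\|\sqrt T .$$

For $\varphi(k)=\mathbb 1\{k\text{ odd}\}$, we have $a_s=(-2)^{s-1}$ for $s\ge1$, so $\|\varphi\|=(3^d-1)/2$. In view of (2), the worst-case base over all bounded costs is exactly $3$.

The hard instances satisfy the demand assumptions of Theorem 2 with $\tau=2(L+1)$ and $D_\Theta\le L+UB(L+1)(1+\eta)^d$. Their costs lie in $[0,3]$, and their bias span is at most $6(L+1)$. Thus the base $3$ is also optimal with lead times, and the exponential factor is not caused by slow mixing.

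## 4. Case Studies

By Corollary 1, the base of the exponential in the perishable model is $\lim_{d\to\infty}\|\varphi\|^{1/d}$, up to an error that vanishes as $U$ grows. We compute it for two kinds of penalty.

### 4.1 Service-Level Penalties

Suppose the retailer pays one unit whenever more than $r$ products sell out, where $0\le r<d$. With $m=d-r$, the penalty is $\varphi(k)=1-\mathbb 1\{k\ge m\}$. The classical inclusion–exclusion identity
$$\mathbb 1\{k\ge m\}=\sum_{s\ge m}(-1)^{s-m}\binom{s-1}{m-1}\binom ks$$
gives $|a_s|=\frac ms\binom sm$ for $s\ge1$. Since $\sum_s\binom ds\binom sm=2^r\binom dr$,
$$\frac1d\,2^r\binom dr\le\|\varphi\|\le2^r\binom dr .$$

| Penalty is charged when | Base |
|---|---|
| some product sells out | $1$ |
| more than 5% sell out | $\approx1.26$ |
| more than half sell out | $2\sqrt2$ |
| more than two thirds sell out | $3$ |
| every product sells out | $2$ |

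In every row $a_d\ne0$, so Proposition 1 gives the same bounds on the width. Yet the first row has $\|\varphi\|=1$ and regret $O(d^{3/2}\sqrt{T\log(U+1)})$, while the others require exponential regret. With independent demands, pooling gives regret polynomial in $d$ in every row.

### 4.2 Stepwise Restocking Costs

If each sold-out product requires its own restocking trip, the normalized cost is $\varphi(k)=(d-k)/d$, and $\|\varphi\|=1$. If one trip serves two products, the cost becomes $\varphi(k)=\lceil(d-k)/2\rceil/d$. Then $|a_s|=2^{s-2}/d$ for $s\ge2$, so $\|\varphi\|=\Theta(3^d/d)$. Rounding the number of trips moves the base from $1$ to $3$.

## 5. Conclusion

Censored sales of $d$ products permit $\sqrt T$ regret under arbitrary dependence, even when every information order has large width. The leading constant, however, grows as $3^d$ in the worst case. For availability costs on perishable goods, its growth is given by the interaction norm of the penalty.

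We have not determined the base for each individual penalty when $L\ge1$, where Theorem 3 gives only a lower bound. It would also be useful to remove the additive term in Theorem 2, to reduce the very large constant $B$, and to find efficient algorithms for costs of small norm.

## Appendix A. Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

We may assume that $\nu$ has mass one, by adding a hypothesis with $y=0$, $P_z=\bar P$ and $f_z=0$. By the decomposition in Section 2.1, it suffices to prove, for each nonempty $S$, that
$$\sum_z\nu(z)\sum_{x<y_S(z)}\big|P_z(D_S=x)-\bar P(D_S=x)\big|\le8d\,\xi.\tag{3}$$
The left side is zero if $\xi=0$, and it never exceeds $2$. So assume $0<\xi\le1$, and relabel the products so that $S=[s]$.

For $0\le j\le s$ and $x\in\{0,\dots,U\}^j$, define
$$p_j(z,x)=\nu(z)P_z(D_{[j]}=x),\quad \bar p_j(z,x)=\nu(z)\bar P(D_{[j]}=x),\quad q_j(x)=\nu\{z':x<y_{[j]}(z')\}.$$
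In particular $q_0=1$. The events $\{D_{[j]}=x\}$ with $x<y_{[j]}(z')$ are disjoint and are determined by the sales at $y(z')$. Data processing therefore gives
$$\sum_{z,x}q_j(x)\Big(\sqrt{p_j(z,x)}-\sqrt{\bar p_j(z,x)}\Big)^2\le\xi^2.\tag{4}$$

The left side of (3) is the sum of $|p_s-\bar p_s|$ over $E=\{(z,x):x<y_{[s]}(z)\}$. For each $x$,
$$\sum_{z:(z,x)\in E}\bar p_s(z,x)=q_s(x)\bar P(D_{[s]}=x).\tag{5}$$
Split $E$ into $E^+$, where $q_s(x)\ge\xi$, and its complement $E^-$.

**(i) Frequently Observed Demands.** We use
$$|p-\bar p|\le(\sqrt p-\sqrt{\bar p})^2+2\sqrt{\bar p}\,|\sqrt p-\sqrt{\bar p}|.$$
By (4), the first term sums to at most $\xi$ over $E^+$. By Cauchy–Schwarz, (4) and (5), the second sums to at most $2\xi(\sum_{E^+}\bar p_s/q_s)^{1/2}\le2\xi$.

**(ii) Rarely Observed Demands.** By (5), $\bar p_s(E^-)\le\xi$. To bound $p_s(E^-)$, let $F_j$ consist of the pairs $(z,x)$, with $x$ of length $j-1$, such that
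$$x<y_{[j-1]}(z),\qquad q_{j-1}(x)\ge\xi,\qquad \nu\{z':x<y_{[j-1]}(z'),\ y_j(z')\ge y_j(z)\}<\xi .$$
Given $(z,x)\in E^-$, take the first $j$ with $q_j(x_{[j]})<\xi$. Then $(z,x_{[j-1]})\in F_j$, because $y_j(z')\ge y_j(z)$ implies $y_j(z')>x_j$. Hence $p_s(E^-)\le\sum_jp_{j-1}(F_j)$.

For fixed $x$, the hypotheses $z$ with $(z,x)\in F_j$ have total weight below $\xi$. To see this, apply the third condition to the one with the least $y_j(z)$. Thus $\bar p_{j-1}(F_j)\le\xi$. Since $q_{j-1}\ge\xi$ on $F_j$, (4) and the Euclidean triangle inequality give
$$\sqrt{p_{j-1}(F_j)}\le\sqrt{\bar p_{j-1}(F_j)}+\sqrt\xi\le2\sqrt\xi .$$
So $p_s(E^-)\le4s\xi$. The total is at most $(4s+4)\xi\le8d\xi$. ∎

### A.2 Proof of Theorem 1

Fix a prior on demand sequences, let $\theta^*\in\Theta$ be the best policy in hindsight, and run Thompson sampling. Condition on the history before period $t$. Let $\nu$ be the law of $\theta^*$, let $P_z$ be the law of $D_t$ given $\theta^*=z$, and let $\bar P=\sum_z\nu(z)P_z$.

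With $y(z)=z$ and $f_z(x)=c(z,z\wedge x)$, the expected regret in period $t$ is $\sum_z\nu(z)(\bar Pf_z-P_zf_z)$. Since $h^2\le\rm KL$, the quantity $\xi^2$ is at most the mutual information $I_t$ between $\theta^*$ and $(Y_t,N_t)$ given this history. Lemma 1 bounds the period's regret by $8d\|c\|\sqrt{I_t}$.

The chain rule gives $\sum_t\mathbb EI_t\le\log|\Theta|$. Cauchy–Schwarz and the minimax argument of Section 3.1 prove the claim for fixed sequences. Averaging over i.i.d. sequences proves it for every $P$. ∎

### A.3 Proof of Theorem 2

We first consider learning over *seasons*. In each season the learner picks $\theta\in\Theta$, and $\ell$ periods with fresh i.i.d. demands follow. The stock in each period is a known function of $\theta$ and the earlier sales of that season. The learner observes the sales and pays a known function $F\in[0,1]$ of $\theta$ and the sales.

**Lemma 2.** *Over $m$ seasons, some algorithm has, for every $P$, expected regret at most*
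$$R=13\,\ell d\,3^d\sqrt{m\big(\log|\Theta|+\ell\log|\mathcal X|\big)}.$$

*Proof.* Fix a finitely supported prior on $P$, and let $\theta^*$ be optimal for $P$. Given $P$, draw auxiliary demands $\tilde D_1,\dots,\tilde D_\ell$ from $P$, independently of one another and of everything else. Put $Z=(\theta^*,\tilde D_1,\dots,\tilde D_\ell)$.

Run Thompson sampling, fix a season, and condition on the earlier seasons. Let $\mathcal H_j=(\theta,N_1,\dots,N_j)$ be the actual history. Let $\mathcal H_j^*$ be the history that $\theta^*$ generates from the auxiliary demands, which is a function of $Z$. Put $I=I(Z;\mathcal H_\ell)$. The joint law $\mathbb P$ of $(Z,\mathcal H_\ell)$ and the product $\mathbb Q$ of its marginals satisfy $h(\mathbb P,\mathbb Q)\le\sqrt I$.

**(i) Information in One Period.** Fix $j$. Let $\beta$ and $\beta^*$ be the laws of $\mathcal H_{j-1}$ and $\mathcal H_{j-1}^*$, and let $y(z)$ be the stock that follows history $z$. Define
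$$P_z=\mathbb E[P\mid\mathcal H_{j-1}=z],\qquad P_z^*=\mathbb E[P\mid\mathcal H^*_{j-1}=z],\qquad\bar P=\mathbb E[P].$$
Consider the statistics
$$X=\big(\mathcal H^*_{j-1},\mathcal H_{j-1},\,y(\mathcal H_{j-1})\wedge\tilde D_j\big),\qquad X'=\big(\mathcal H^*_{j-1},\mathcal H_{j-1},N_j\big).$$
They have the same law under $\mathbb P$, because $\tilde D_j$ and $D_j$ both have law $P$ given $P$ and the two histories. Their laws under $\mathbb Q$ are therefore within Hellinger distance $2\sqrt I$. This says that
$$\sum_{z,z'}\beta^*(z)\beta(z')\,h_{y(z')}(P^*_z,P_{z'})^2\le4I.$$
Comparing the laws of the last two entries of $X$ under $\mathbb P$ and $\mathbb Q$ gives
$$\sum_{z'}\beta(z')\,h_{y(z')}(P_{z'},\bar P)^2\le I.\tag{6}$$
By the triangle inequality,
$$\sum_{z,z'}\beta^*(z)\beta(z')\,h_{y(z')}(P^*_z,\bar P)^2\le9I.\tag{7}$$

**(ii) Comparing the Trajectories.** Since $\theta$ and $\theta^*$ have the same law, we can couple the laws of $\mathcal H_\ell$ and $\mathcal H^*_\ell$ by starting from equal policies and using a maximal coupling in each period. Let $\nu(z)$ be the probability that both histories equal $z$ after $j-1$ periods. Then $\nu\le\min(\beta,\beta^*)$.

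The probability of a first disagreement in period $j$ is the $\nu$-weighted total variation distance between the sales laws of $P_z^*$ and $P_z$ at $y(z)$. We compare both with $\bar P$. For $P_z$, (6) gives a contribution of at most $\sqrt I$. For $P^*_z$, apply Lemma 1 to the indicators that attain the total variation distances. By (2) and (7), the contribution is at most $12d3^d\sqrt I$.

Summing over $j$, the season's regret satisfies
$$\mathbb EF(\mathcal H_\ell)-\mathbb EF(\mathcal H^*_\ell)\le13\ell d3^d\sqrt I.$$
The expected values of $I$ over all seasons sum to at most the entropy of $Z$, which is at most $\log|\Theta|+\ell\log|\mathcal X|$. Cauchy–Schwarz and Section 3.1 finish the proof. ∎

*Proof of Theorem 2.* Call the system *full* under $\theta$ if its stock is $\theta$ and its pipeline is empty. Any $L+1$ consecutive zero demands make it full. By considering disjoint windows, such a run of zeros occurs within $\tau$ periods in expectation, and within $i\tau$ periods with probability at least $1-e^{-i}$. Two copies driven by the same demands agree from then on.

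Hence the bias span is at most $\tau$. Moreover, for $\ell=1+\tau\lceil\log T\rceil$, the expected cost of the $\ell$-th period from the full state is within $1/T$ of $g_\theta$. We may assume $T\ge\ell$, since otherwise the bound is trivial.

Let a season consist of $\ell$ periods from the full state, and let $F$ be the cost of its last period. Simulate the algorithm of Lemma 2 for $m=\lceil T/\ell\rceil$ seasons, keeping a queue of unused seasons for each $\theta$. When the algorithm requests $\theta$ and that queue is empty for the $i$-th time, make a *run*:

1. Start policy $\theta$ from the empty system.
2. Alternately wait for the full state and record a season, until $2^{i-1}$ seasons are recorded.
3. Order nothing until the system is empty.

The recorded seasons use fresh demands, so the simulated algorithm faces exactly the problem of Lemma 2. If it requests $\theta$ a total of $m_\theta$ times, then at most $2m_\theta$ seasons of $\theta$ are recorded, in at most $1+\log_2m$ runs. The procedure lasts at least $T$ periods, and we stop it at $T$.

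By the Poisson equation and optional stopping, the expected cost in excess of $g_\theta$ during steps 1 and 2 of a run is at most $\tau$. Step 3 adds regret at most $D_\Theta$. Summing over runs gives the second term of the theorem.

It remains to sum the nonnegative gaps $g_\theta-\min_{\theta'}g_{\theta'}$ over steps 1 and 2, and here we may ignore the stop at $T$. A season and its preceding wait last at most $2\ell$ periods in conditional expectation. The sum is therefore at most
$$4\ell\;\mathbb E\sum_\theta m_\theta\big(g_\theta-\min_{\theta'}g_{\theta'}\big)\le4\ell\,(R+2m/T).$$
Since $m(\ell+1)\le4T$, this gives the first term. ∎

## Appendix B. Proof of the Lower Bound (Theorem 3)

Assume $\|\varphi\|>0$. Choose an integer $b\ge1$ with $(2b+2)^{3/b}\le1+\eta$, and put
$$M=9^b,\qquad K=M^{2^b},\qquad B=80(2b+2)^3(6K)^2 .$$
Partition $[d]$ into $n=\lceil d/b\rceil$ blocks $G_1,\dots,G_n$ of size at most $b$. Let $\rho=(2b+2)^{-n}$.

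**(i) Choosing Thresholds.** For a nonzero vector $k$ of $n$ nonnegative integers, let $\Lambda_k$ be the sum of $a_{|S|}$ over all $S$ with $|S\cap G_j|\ge k_j$ for every $j$. For each nonzero $l$, inclusion–exclusion gives
$$\sum_{S:\ |S\cap G_j|=l_j\ \forall j}a_{|S|}=\sum_{v\in\{0,1\}^n}(-1)^{|v|}\Lambda_{l+v}.$$
The terms on the left are all equal, and at most $(b+1)^n$ vectors $l$ occur. Thus $\|\varphi\|\le\rho^{-1}\max_k|\Lambda_k|$.

Fix a nonzero $k$ such that $\Lambda=\Lambda_k$ satisfies
$$|\Lambda|\ge\rho\|\varphi\|.\tag{8}$$
Then $k_j\le|G_j|$ for all $j$. Call $A\subseteq G_j$ *small* if $|A|<k_j$. Call $S\subseteq[d]$ *qualified* if none of the sets $S\cap G_j$ is small. The empty set is not qualified.

**(ii) The Construction in One Block.** Let $K_j=K$ if $k_j\ge1$, and $K_j=1$ otherwise. Write each $u\in\{0,\dots,K_j-1\}$ in base $M$ with $2^b$ digits, and assign distinct digit positions to the small subsets of $G_j$.

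For $i\in G_j$, obtain $x_i(u)$ from $u$ by setting to zero the digit of every small set that contains $i$, and then adding $1$. Thus $1\le x_i(u)\le K<U$. The vectors $x(u)$ have two properties.

- **(a)** If $u>u'$, then $\{i\in G_j:x_i(u)\le x_i(u')\}$ is small. Indeed, consider the most significant digit in which $u$ and $u'$ differ. Every product that keeps this digit has $x_i(u)>x_i(u')$, and the products that lose it form a small set.
- **(b)** If $A$ is small, then for each $u$ at least $M$ values $u'$ satisfy $x_A(u')=x_A(u)$. These are obtained by varying the digit assigned to $A$.

For $A\subseteq G_j$, define
$$\sigma_j(A)=\sum_{A\subseteq S\subseteq G_j,\ |S|\ge k_j}(-1)^{|S\setminus A|}.$$
Möbius inversion gives, for $S\subseteq G_j$,
$$\sum_{A\supseteq S}\sigma_j(A)=\mathbb 1\{|S|\ge k_j\}.\tag{9}$$
Also, $\sigma_j(G_j)=1$, the function $\sigma_j$ vanishes on every other set that is not small, and $\sum_A|\sigma_j(A)|\le3^b$.

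Define a signed measure on the demands of the block by
$$\delta_{j,u}=\sum_A\sigma_j(A)\,e_{x(u)^A}.$$
Let $\pi_j$ be the law of $x(u)^A$ when $u$ is uniform and $A$ is drawn independently as follows. With probability $1/2$ take $A=G_j$, and otherwise draw $A$ with probability proportional to $|\sigma_j(A)|$.

Then $\pi_j(x(u))\ge1/(2K_j)$. For small $A$, property (b) gives
$$\pi_j\big(x(u)^A\big)\ge\frac{M|\sigma_j(A)|}{2K_j3^b}=\frac{3^b|\sigma_j(A)|}{2K_j}.$$
For fixed $u$, the points $x(u)^A$ are distinct. Therefore
$$|\delta_{j,u}|\le2K_j\,\pi_j,\qquad \sum_x\frac{\delta_{j,u}(x)^2}{\pi_j(x)}\le2K_j+2K_j\sum_A\frac{|\sigma_j(A)|}{3^b}\le4K_j.\tag{10}$$

**(iii) Combining the Blocks.** Let $K_*=\prod_jK_j$, and consider the $K_*$ vectors $u=(u_1,\dots,u_n)$. Their coordinate sums take at most $nK$ values. Hence some set $\mathcal C$ of vectors with a common sum has $|\mathcal C|\ge K_*/(nK)$.

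For $u\in\mathcal C$, let $x(u)$ concatenate the block vectors $x(u_j)$, and put
$$\theta^u=x(u)+(1,\dots,1)\in\mathcal X,\qquad\delta_u=\bigotimes_j\delta_{j,u_j},\qquad\pi=\bigotimes_j\pi_j .$$
By (10),
$$|\delta_u|\le2^nK_*\,\pi,\qquad\sum_x\delta_u(x)^2/\pi(x)\le4^nK_*.\tag{11}$$

For a stock vector $y$, let $V=V_u(y)=\{i:x_i(u)<y_i\}$. Say that $y$ *detects* $u$ if $V$ is qualified. Under demand $x(u)^A$, the products left in stock are those in $A\cap V$, and the sales depend on $A$ only through $A\cap V$.

Every function of $A\cap V$ is a linear combination of the indicators $\mathbb 1\{S\subseteq A\}$ with $S\subseteq V$. By (9), such an indicator integrates under $\delta_u$ to $\mathbb 1\{S\text{ is qualified}\}$. This has two consequences.

- **(c)** The measure $\delta_u$ has total mass zero. If $y$ does not detect $u$, then $\delta_u$ does not affect the law of the sales at $y$.
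- **(d)** The integral of the penalty at $y$ under $\delta_u$ is the sum of $a_{|S|}$ over qualified $S\subseteq V$. It is at most $\|\varphi\|$ in absolute value, and it equals $\Lambda$ at $y=\theta^u$.

If $u\ne u'$ lie in $\mathcal C$, then $u_j>u'_j$ for some $j$, because the sums agree. Property (a) then gives:

- **(e)** No $y\le\theta^{u'}$ detects $u$.

Since $\theta^u$ detects $u$, the vectors $\theta^u$ are in particular distinct.

**(iv) The Hard Instance Family.** Put
$$p=\frac{\rho}{20(L+1)},\qquad\epsilon=\big(4^{n+1}nKpT\big)^{-1/2},\qquad\Delta=p\epsilon|\Lambda|,\qquad\Gamma=p\epsilon\|\varphi\|.$$
By (8) and (d), $\Delta\le\Gamma\le\Delta/\rho$. Since $n\le d$ and $T\ge(L+1)B^d$, we have $\epsilon^{-2}\ge pT\ge4(6K)^{2d}$. Using $\|\varphi\|\le3^d$, it follows that
$$2^nK_*\epsilon\le1/2,\qquad|\mathcal C|\,\Gamma\le1.\tag{12}$$

The demand laws are
$$P_0=(1-p)e_0+p\pi,\qquad P_u=P_0-p\epsilon\,\mathrm{sgn}(\Lambda)\,\delta_u\quad(u\in\mathcal C),$$
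where the subscript $0$ denotes the unperturbed law and is not an element of $\mathcal C$. They are probability laws by (c), (11) and (12). Since $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$,
$$\mathrm{KL}(P_0\|P_u)\le p\epsilon^2\,4^nK_*.\tag{13}$$

Next, define
$$\mu_0(y)=\begin{cases}0,&y=0,\\ \Delta/2,&y=\theta^u\text{ for some }u\in\mathcal C,\\ \Gamma,&\text{for any other }y\text{ with }y\le\theta^u\text{ for some }u\in\mathcal C,\\ 1,&\text{otherwise.}\end{cases}$$
Let $c_0(y)$ be $1+\mu_0(y)$ minus the expected penalty at $y$ under $P_0$. Then $c_0\in[0,2]$.

From now on we subtract $1$ from all costs, which does not change regret. The mean cost at $y$ under $P_0$ is then $\mu_0(y)$. Let $\mu_u(y)$ be the mean cost under $P_u$. By (c), (d) and (e),
$$\mu_u(\theta^u)=-\Delta/2,\qquad\mu_u(y)\ge0\ \ (y\ne\theta^u),\qquad\mu_u(y)\le2\Gamma\ \ (y\le\theta^u).\tag{14}$$

Under $P_0$, the policy $\theta=0$ has average cost $0$. Under $P_u$, equation (1) shows that policy $\theta^u$ has $Y_t\le\theta^u$, with equality with probability at least $1-pL$ once $t>L$. In the perishable model equality always holds. Hence, under $P_u$,
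$$g_{\theta^u}\le-\frac\Delta2+pL\Big(\frac\Delta2+2\Gamma\Big)\le-\frac{3\Delta}8.\tag{15}$$

**(v) Establishing the Lower Bound.** We allow the learner to choose any $Y_t\in\mathcal X$ from the past sales and its own randomness. This includes every ordering rule in both models. Let $W_u$ count the periods in which $Y_t$ detects $u$.

The vector $0$ detects nothing. By (e), a vector below some $\theta^u$ detects at most one element of $\mathcal C$. Together with (12), this gives, for every $y$,
$$\mu_0(y)\ge\frac\Delta2\,\big|\{u\in\mathcal C:y\text{ detects }u\}\big|.$$

Suppose that the regret under $P_0$ is at most $\Delta T/8$. Then $\sum_u\mathbb E_0W_u\le T/4$, so some $u$ has $\mathbb E_0W_u\le T/(4|\mathcal C|)$. By (c), (13), data processing and the chain rule, the divergence between the laws of the whole interaction under $P_0$ and $P_u$ is at most
$$\frac{T}{4|\mathcal C|}\,p\epsilon^24^nK_*\le\frac{4^n nK\,pT\epsilon^2}{4}=\frac1{16}.$$
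Pinsker's inequality gives $\mathbb E_uW_u\le T/4+T/4$. By (14), the learner's expected total cost under $P_u$ is at least $-\Delta T/4$. By (15), its regret under $P_u$ is at least $\Delta T/8$.

Thus some law in the family forces regret at least
$$\frac{\Delta T}8=\frac{|\Lambda|\sqrt{pT}}{16\cdot2^n\sqrt{nK}}\ge\frac{\rho^3\|\varphi\|}{72\sqrt K}\sqrt{\frac T{L+1}},$$
where we used (8) and $2^n\sqrt n\le4^n\le\rho^{-1}$. Finally, $\rho^{-3}\le(2b+2)^3(1+\eta)^d$ and $72\sqrt K(2b+2)^3\le B$. ∎

**Remark 1 (Verifying Assumptions).** Every law in the family has $P(D=0)=1-p$, and $(1-p)^{L+1}\ge19/20$. Thus $\tau=2(L+1)$. Every nonzero demand is positive in all coordinates, so $D_\Theta\le L+U/p$. These give the bounds quoted in Section 3.3.

**Remark 2 (Known Marginals Do Not Help).** Let $J$ be the number of blocks with $k_j\ge1$. Since $|\Lambda|\le\sum_x|\delta_u(x)|\le3^{bJ}$, we have $J\ge b^{-1}\log_3(\rho\|\varphi\|)$. No set of fewer than $J$ products is qualified, so by (c) all laws in the family agree on the joint demand of any such set. For a penalty with base greater than $1+\eta$, the lower bound therefore holds even if the learner is given all marginals of order up to a small constant times $d$.
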